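\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\clip}{clip}
\allowdisplaybreaks

\title{How Much Sample Reuse Is Needed\\ to Make the Gradient Small}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SARAH and related variance reduction methods evaluate the gradient of one sample at two points. We determine what this is worth for expectation minimization with convex $L$-smooth samples, variance $\sigma_*^2$ at a minimizer, and initial distance $R$. If at most $q$ samples, designated before they are drawn, may be evaluated more than once, then the optimal number of samples for reaching gradient norm $\epsilon$ is
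\[
\Theta\Big(\frac{\sigma_*^2}{\epsilon^2}\Lambda^2+\frac{LR}{\epsilon}\Lambda\Big),
\qquad \Lambda=\log\Big(e+\frac{LR}{(q+1)\epsilon}\Big).
\]
Thus the optimal rate can be attained if and only if $\Omega(LR/\epsilon)$ samples are reused. Every method without reuse loses a squared logarithm even when the noise is bounded, additive and independent of the query point. It loses one logarithm even when all samples share a minimizer. The lower bounds hold for all randomized algorithms. They are attained by a combination of stochastic gradient steps and inexact SARAH.
\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:prob}
\min_{w\in\R^d}\big\{F(w)=\E[f(w;\xi)]\big\},
\end{equation}
in which every $f(\cdot\,;\xi)$ is convex and $L$-smooth. The noise is controlled only at a minimizer $w_*$, through $\E\|\nabla f(w_*;\xi)\|^2\le\sigma_*^2$. Starting within distance $R$ of $w_*$, we seek $\hat w$ with $\E\|\nabla F(\hat w)\|^2\le\epsilon^2$. This is the setting of the inexact SARAH algorithm (iSARAH) of Nguyen, Scheinberg and Tak\'a\v{c} \cite{isarah}, whose $\epsilon$ is our $\epsilon^2$.

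Methods for \eqref{eq:prob} fall into two groups. A \emph{single-evaluation} method computes the gradient of each sample at one point and then discards the sample. This group contains the stochastic gradient method (SGD) with any combination of mini-batching, momentum, averaging, adaptive steps and regularization. The second group reuses samples to form differences $\nabla f(w;\xi)-\nabla f(w';\xi)$. It contains SVRG \cite{svrg}, SARAH \cite{sarah}, and their versions for expectations \cite{scsg,isarah,storm,root}. The complexity bounds of \cite{isarah} suggest that reuse helps even when there is no finite sum to exploit. Upper bounds alone cannot show this, nor can they show how long the inner loops have to be.

We settle both questions. Let $N(\epsilon,q)$ be the optimal number of samples when at most $q$ of them may be reused. Theorem~\ref{thm:main} shows that for all $q\ge0$, $\sigma_*\ge0$ and $\epsilon\le LR/3$,
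\begin{equation}\label{eq:main}
N(\epsilon,q)=\Theta\Big(\frac{\sigma_*^2}{\epsilon^2}\Lambda^2+\frac{LR}{\epsilon}\Lambda\Big),
\qquad \Lambda=\log\Big(e+\frac{LR}{(q+1)\epsilon}\Big),
\end{equation}
with absolute constants. In words, accuracy $\epsilon$ with limited reuse costs as much as accuracy $\epsilon/\Lambda$ with unlimited reuse. Inner loops of total length $\Ocal(LR/\epsilon)$ remove the logarithms. Inner loops of total length $(LR/\epsilon)^{0.99}$ gain only a constant factor over having none.

The main contribution is the lower bound, which for $q=0$ holds in two settings usually regarded as benign.
\begin{itemize}
\item \emph{Additive noise.} The first term of \eqref{eq:main} is necessary when $f(w;\xi)=F(w)+\ip{\xi}{w}$ and $\|\xi\|\le\sigma_*$ almost surely.
\item \emph{Interpolation.} The second term is necessary when $\sigma_*=0$, so that $w_*$ minimizes every sample.
\end{itemize}
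We also show that for strongly convex problems with condition number $\kappa$, single-evaluation methods need $\Omega(\sigma_*^2\epsilon^{-2}\log^2\kappa)$ samples. With reuse, the variance term can be made independent of $\kappa$ \cite{root}.

Table~\ref{tab} lists the closest earlier results. Allen-Zhu \cite{az} introduced recursive regularization for making gradients small. For a general oracle with variance at most $\sigma^2$ everywhere, Foster et al.\ \cite{foster} proved a lower bound with one logarithm in the variance term and an upper bound with three. Yoon and Loizou \cite{yl} obtained two logarithms with a single-evaluation method for cocoercive samples, again under a uniform variance bound. Our additive noise example satisfies their assumptions, so no single-evaluation method can improve on that exponent. Using two evaluations per sample, Li et al.\ \cite{root} and Lee and Kim \cite{lk} obtained variance terms without logarithms. Lee and Kim also extended the lower bound of \cite{foster} to repeated queries, for monotone equations with Lipschitz noise. Areces et al.\ \cite{areces} proved a logarithmic lower bound on the sample complexity of nonsmooth losses. We know of no earlier tight lower bound for single-evaluation methods under the assumptions of \cite{isarah}, and of no earlier trade-off in $q$.

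\begin{table}[h]
\centering\small
\caption{Comparison results (convex). Here $\Lambda_0=\log(LR/\epsilon)$, and ``Eval.'' is the number of evaluations per sample. Additional assumptions: (U) variance at most $\sigma^2$ everywhere; (G) $F-F(w_*)\le M_1\|\nabla F\|^2+M_2$ at the outer iterates; (D) twice differentiability. The results of \cite{foster} and \cite{lk} do not require convex samples.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Method} & \textbf{Bound} & \textbf{Eval.} & \textbf{Asm.}\\
\hline\hline
iSARAH \cite{isarah} & $\Ocal\big((LM_1+\frac{LM_2+\sigma_*^2}{\epsilon^2})\log\frac1\epsilon\big)$ & 2 & (G)\\ \hline
ROOT-SGD \cite{root}, regularized & $\Ocal\big(\frac{\sigma_*^2}{\epsilon^2}+\frac{LR}{\epsilon}\Lambda_0\big)$ & 2 & (D)\\ \hline
VRAF \cite{lk} & $\Ocal\big(\frac{\sigma^2+L^2R^2}{\epsilon^2}\big)$ & 2 & (U)\\ \hline
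Recursive regularization \cite{foster} & $\Ocal\big(\frac{\sigma^2}{\epsilon^2}\log^3\frac\sigma\epsilon+\sqrt{LR/\epsilon}\,\Lambda_0\big)$ & 1 & (U)\\ \hline
S-Dual-OHM \cite{yl} & $\Ocal\big(\frac{\sigma^2}{\epsilon^2}\Lambda_0^2+\frac{LR}{\epsilon}\big)$ & 1 & (U)\\ \hline
Lower bound \cite{foster} & $\Omega\big(\frac{\sigma^2}{\epsilon^2}\Lambda_0+\sqrt{LR/\epsilon}\big)$ & 1 & (U)\\
\hline\hline
\textbf{This paper}, $q=0$ & $\Theta\big(\frac{\sigma_*^2}{\epsilon^2}\Lambda_0^2+\frac{LR}{\epsilon}\Lambda_0\big)$ & 1 & None\\ \hline
\textbf{This paper}, any $q$ & $\Theta\big(\frac{\sigma_*^2}{\epsilon^2}\Lambda^2+\frac{LR}{\epsilon}\Lambda\big)$ & 2 on $q$ samples & None\\ \hline
\end{tabular}
\end{table}

\section{The Algorithm}\label{sec:alg}

We first specify how samples are accessed. An algorithm knows $L$, $R$ and $\sigma_*$, and may be randomized. In round $t$, before the independent sample $\xi_t$ is drawn, it takes one of two actions:
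\begin{itemize}
\item it chooses a point $w_t$, and receives $f(w_t;\xi_t)$ and $\nabla f(w_t;\xi_t)$; or
\item it declares the sample \emph{reused}, and receives the whole function $f(\cdot\,;\xi_t)$.
\end{itemize}
At the end it outputs any point $\hat w$. A single-evaluation method never takes the second action. The lower bounds allow unlimited access to a reused sample, while our algorithm evaluates it only twice.

The algorithm works with the regularized functions
\[
f_{\lambda,c}(w;\xi)=f(w;\xi)+\tfrac\lambda2\|w-c\|^2,\qquad F_{\lambda,c}(w)=F(w)+\tfrac\lambda2\|w-c\|^2 .
\]
Its first phase doubles $\lambda$ and moves the center $c$, using SGD. This is a form of the recursive regularization of \cite{az} in which each regularizer replaces the previous one. Its second phase fixes the center and halves $\lambda$, starting from $L$, as in the reductions of \cite{azh}. Each halving uses one loop of iSARAH, from which we return the last iterate. The parameter $K$ is the index at which the two phases meet.

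\begin{algorithm}[h]
\caption{SGD followed by iSARAH}\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Parameters:} integers $0\le K\le S$.
\STATE {\bfseries Initialize:} $c_0=0$, \ $\delta=2^{-S}LR$, \ $\lambda_k=2^{k-S}L$, \ $M=400(\sigma_*^2/\delta^2+LR/\delta)$.
\FOR{$k=0,\dots,K-1$}
\STATE $c_{k+1}=\text{SGD-IN}(\lambda_k,c_k,\lceil M/\theta_k\rceil)$, where $\theta_k=\min\{2^{k/2},K\}$.
\ENDFOR
\STATE $\tilde w_S=c_K$.
\FOR{$s=S-1,S-2,\dots,K$}
\STATE $\tilde w_s=\text{iSARAH-IN}(\lambda_s,c_K,\tilde w_{s+1},b_s)$, where $b_s=\lceil100\cdot2^{S-s}+4^{K-s}M\rceil$.
\ENDFOR
\STATE {\bfseries Output:} $\tilde w_K$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{The inner loops (all samples are fresh)}\label{alg:in}
\begin{algorithmic}
\STATE {\bfseries SGD-IN}$(\lambda,c,m)$: set $w_0=c$.
\FOR{$t=0,\dots,m-1$}
\STATE $w_{t+1}=w_t-\eta_t\nabla f_{\lambda,c}(w_t;\xi_t)$, where $\eta_t=2/(\lambda t+8L)$.
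\ENDFOR
\STATE {\bfseries Output:} $w_m$.
\STATE
\STATE {\bfseries iSARAH-IN}$(\lambda,c,w_0,b)$: set $\eta=1/(402L)$, $m=2412L/\lambda$, $v_0=\frac1b\sum_{i=1}^b\nabla f_{\lambda,c}(w_0;\zeta_i)$.
\FOR{$t=1,\dots,m$}
\STATE $w_t=w_{t-1}-\eta v_{t-1}$, \quad $v_t=v_{t-1}+\nabla f_{\lambda,c}(w_t;\xi_t)-\nabla f_{\lambda,c}(w_{t-1};\xi_t)$.
\ENDFOR
\STATE {\bfseries Output:} $w_m$.
\end{algorithmic}
\end{algorithm}

\textbf{Convergence criteria.} We define $N(\epsilon,q)$ as the least $N$ with the following property. In every dimension there is an algorithm that draws at most $N$ samples, reuses at most $q$ of them, and achieves
\begin{equation}\label{eq:acc}
\E\|\nabla F(\hat w)\|^2\le\epsilon^2
\end{equation}
on every problem satisfying Assumptions~\ref{a1} and~\ref{a2} below.

\section{Complexity Analysis}

\subsection{Basic Assumptions}

We assume throughout that $F$ is finite and that $\nabla F(w)=\E[\nabla f(w;\xi)]$. The starting point is the origin.

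\begin{ass}[Convex and $L$-smooth]\label{a1}
For every $\xi$, the function $f(\cdot\,;\xi)$ is convex and its gradient is $L$-Lipschitz.
\end{ass}

\begin{ass}\label{a2}
$F$ has a minimizer $w_*$ with $\|w_*\|\le R$ and $\E\|\nabla f(w_*;\xi)\|^2\le\sigma_*^2$.
\end{ass}

We write $F_*=F(w_*)$, $u_+=\max\{u,0\}$ and $\clip(u)=\min\{1,u_+\}$.

\subsection{Existing Results}

\begin{lem}[Section 2.1 in \cite{nesterov}]\label{lem:std}
If $P$ is convex and $L'$-smooth, then
\[
\|\nabla P(w)-\nabla P(w')\|^2\le L'\ip{\nabla P(w)-\nabla P(w')}{w-w'},\qquad
\|\nabla P(w)\|^2\le2L'[P(w)-\inf P].
\]
If $P$ is differentiable and $\lambda$-strongly convex, then
\[
\ip{\nabla P(w)-\nabla P(w')}{w-w'}\ge\lambda\|w-w'\|^2,\qquad
\|\nabla P(w)\|^2\ge2\lambda[P(w)-\inf P].
\]
\end{lem}

\begin{lem}[\cite{hogwild}; Lemma 4 in \cite{isarah}]\label{lem:var}
Under Assumptions~\ref{a1} and~\ref{a2}, for all $w$,
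\[
\E\|\nabla f(w;\xi)\|^2\le4L[F(w)-F_*]+2\sigma_*^2 .
\]
\end{lem}

\begin{lem}[Lemma 7 in \cite{isarah}]\label{lem:mart}
Under Assumption~\ref{a1}, the iterates of iSARAH-IN satisfy
\[
\E\|\nabla F_{\lambda,c}(w_m)-v_m\|^2\le\E\|\nabla F_{\lambda,c}(w_0)-v_0\|^2+\sum_{t=1}^m\E\|v_t-v_{t-1}\|^2 .
\]
\end{lem}

\subsection{Upper Bound Results}

Assumptions~\ref{a1} and~\ref{a2} hold throughout this subsection. We begin with one estimate for each inner loop. The first is a standard bound for SGD.

\begin{lem}\label{lem:sgd}
Let $0<\lambda\le L$ and $y=\arg\min F_{\lambda,c}$. The output of SGD-IN$(\lambda,c,m)$ satisfies
\[
\lambda^2\,\E\|w_m-y\|^2\le\Big(\frac{8L}{\lambda m}\Big)^2\|\nabla F(y)\|^2+\frac8m\E\|\nabla f(y;\xi)\|^2 .
\]
\end{lem}

\begin{proof}
Put $V=\E\|\nabla f(y;\xi)\|^2$ and $e_t=\E\|w_t-y\|^2$. Since $\nabla f_{\lambda,c}(y;\xi)=\nabla f(y;\xi)-\nabla F(y)$ and $f_{\lambda,c}$ is convex and $2L$-smooth, Lemma~\ref{lem:std} gives
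\[
\E\|\nabla f_{\lambda,c}(w;\xi)\|^2\le4L\ip{\nabla F_{\lambda,c}(w)}{w-y}+2V .
\]
As $\eta_t\le1/(4L)$, strong convexity yields $e_{t+1}\le(1-\eta_t\lambda)e_t+2\eta_t^2V$. With $t_0=8L/\lambda$ we have $\eta_t\lambda=2/(t+t_0)$, and so
\[
(t+t_0)(t+t_0-1)e_{t+1}\le(t+t_0-1)(t+t_0-2)e_t+8V/\lambda^2 .
\]
Summation gives $m^2e_m\le t_0^2e_0+8mV/\lambda^2$. Finally, $\lambda(c-y)=\nabla F(y)$.
\end{proof}

The second estimate follows the argument of Lemma 8 in \cite{isarah}.

\begin{lem}\label{lem:sarah}
Let $L/\lambda$ be a positive integer and $P=F_{\lambda,c}$. The output of iSARAH-IN$(\lambda,c,w_0,b)$ satisfies
\[
\E\|\nabla P(w_m)\|^2\le\frac1{50}\|\nabla P(w_0)\|^2+\frac3b\E\|\nabla f(w_0;\xi)\|^2 .
\]
\end{lem}

\begin{proof}
Let $\E_t$ denote expectation over $\xi_t$, and put $D_t=\ip{\nabla P(w_t)-\nabla P(w_{t-1})}{w_t-w_{t-1}}$. By Lemma~\ref{lem:std}, $D_t\ge\lambda\eta^2\|v_{t-1}\|^2$ and $2LD_t\ge\E_t\|v_t-v_{t-1}\|^2$. Hence
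\begin{align*}
\E_t\|v_t\|^2&=\|v_{t-1}\|^2-\tfrac2\eta D_t+\E_t\|v_t-v_{t-1}\|^2\\
&\le(1-\eta\lambda)\|v_{t-1}\|^2-200\,\E_t\|v_t-v_{t-1}\|^2 .
\end{align*}
Since $\eta\lambda m=6$, we get $\E\|v_m\|^2\le\frac1{400}\E\|v_0\|^2$ and $\sum_t\E\|v_t-v_{t-1}\|^2\le\frac1{200}\E\|v_0\|^2$. Let $V=\E\|v_0-\nabla P(w_0)\|^2\le\frac1b\E\|\nabla f(w_0;\xi)\|^2$. By Lemma~\ref{lem:mart},
\[
\E\|\nabla P(w_m)\|^2\le2\E\|v_m\|^2+2\E\|\nabla P(w_m)-v_m\|^2\le\tfrac3{200}\big(\|\nabla P(w_0)\|^2+V\big)+2V .\qedhere
\]
\end{proof}

In the first phase the errors of the stages add in squares. The early stages are also long enough to keep the objective gap small, and this controls the variance.

\begin{lem}\label{lem:phase1}
In Algorithm~\ref{alg:main}, let $y_k=\arg\min F_{\lambda_k,c_k}$. Then
\[
\E\|\nabla F(y_K)\|^2\le(K+1)^2\delta^2,\qquad \E[F(y_K)-F_*]\le\tfrac32\delta R .
\]
\end{lem}

\begin{proof}
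Put $g_k=\nabla F(y_k)=\lambda_k(c_k-y_k)$ and $u_k=\lambda_{k+1}(c_{k+1}-y_k)$. Then $\lambda_{k+1}(y_{k+1}-y_k)=u_k-g_{k+1}$, so monotonicity of $\nabla F$ gives $\ip{g_{k+1}-g_k}{u_k-g_{k+1}}\ge0$. Therefore
\begin{equation}\label{eq:g}
\|g_{k+1}\|^2-\|g_k\|^2\le2\ip{g_{k+1}-g_k}{u_k}-\|g_{k+1}-g_k\|^2\le\|u_k\|^2 .
\end{equation}
Comparing the values of $F_{\lambda_{k+1},c_{k+1}}$ at $y_{k+1}$ and $y_k$ gives
\begin{equation}\label{eq:F}
F(y_{k+1})\le F(y_k)+\|u_k\|^2/(2\lambda_{k+1}).
\end{equation}
Note that $\lambda_k=2^k\delta/R$. From $F_{\lambda_0,0}(y_0)\le F_{\lambda_0,0}(w_*)$ we get $\|g_0\|\le\delta$ and $F(y_0)-F_*\le\delta R/2$.

We show by induction that $\E\|u_k\|^2\le\theta_k\delta^2$ for $k<K$. If this holds for all indices below $k$, then \eqref{eq:g} and \eqref{eq:F} give
\begin{equation}\label{eq:ind}
\E\|g_k\|^2\le\Big(1+\sum_{j<k}\theta_j\Big)\delta^2\le2^k\delta^2,\qquad
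\E[F(y_k)-F_*]\le\frac{\delta R}2+\frac{\delta R}4\sum_{j\ge0}2^{-j/2}\le\frac32\delta R .
\end{equation}
Stage $k$ has length $m\ge M/\theta_k$, so $8L/(\lambda_km)\le\theta_k/(50\cdot2^k)$. We apply Lemma~\ref{lem:sgd} conditionally on $c_k$, followed by Lemma~\ref{lem:var}:
\[
\E\|u_k\|^2\le\frac{4\theta_k^2\delta^2}{2500\cdot2^k}+\frac{32\theta_k}{M}\big(2\sigma_*^2+6LR\delta\big)\le\frac{\delta^2}{625}+\frac{192}{400}\theta_k\delta^2\le\theta_k\delta^2 .
\]
This completes the induction. The lemma follows from \eqref{eq:ind} with $k=K$ and $\theta_j\le K$.
\end{proof}

\begin{thm}\label{thm:upper}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold. Algorithm~\ref{alg:main} draws at most $20M$ samples and evaluates at most $4824(2^{S-K}-1)$ of them twice. Its output satisfies
\[
\E\|\nabla F(\tilde w_K)\|^2\le25(K+1)^2\delta^2 .
\]
\end{thm}

\begin{proof}
Write $P_s=F_{\lambda_s,c_K}$, $r=\|y_K-c_K\|$ and $\bar r=(K+1)\delta/\lambda_K$. Lemma~\ref{lem:phase1} gives $\E r^2\le\bar r^2$. For $s\ge K$, the minimizer $z_s$ of $P_s$ satisfies $\|z_s-c_K\|\le r$; to see this, add the inequalities $P_s(z_s)\le P_s(y_K)$ and $P_K(y_K)\le P_K(z_s)$. By strong convexity,
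\begin{equation}\label{eq:dist}
\lambda_s\|w-c_K\|\le\|\nabla P_s(w)\|+\lambda_sr\qquad\text{for all }w .
\end{equation}

We claim that $\E\|\nabla P_s(\tilde w_s)\|^2\le4\lambda_s^2\bar r^2$ for $s=S,\dots,K$. For $s=S$ this holds because $\|\nabla F(c_K)\|\le\lambda_Kr+Lr\le2Lr$. Assume it for $s+1$, and let $w=\tilde w_{s+1}$. By \eqref{eq:dist} at index $s+1$,
\[
\|\nabla P_s(w)\|\le\|\nabla P_{s+1}(w)\|+\lambda_s\|w-c_K\|\le\tfrac32\|\nabla P_{s+1}(w)\|+\lambda_sr .
\]
Minkowski's inequality gives $\E\|\nabla P_s(w)\|^2\le49\lambda_s^2\bar r^2$. Moreover, $F(w)\le P_s(w)\le P_s(y_K)+\|\nabla P_s(w)\|^2/(2\lambda_s)$, so $\E[F(w)-F_*]\le\frac32\delta R+25\lambda_s\bar r^2$. Since $\lambda_s\bar r\ge2^{s-K}\delta$, Lemma~\ref{lem:var} yields
\[
\E\|\nabla f(w;\xi)\|^2\le2\sigma_*^2+6LR\delta+100L\lambda_s\bar r^2\le b_s\lambda_s^2\bar r^2 .
\]
By Lemma~\ref{lem:sarah}, $\E\|\nabla P_s(\tilde w_s)\|^2\le(\frac{49}{50}+3)\lambda_s^2\bar r^2$, which proves the claim.

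By \eqref{eq:dist}, $\|\nabla F(\tilde w_K)\|\le2\|\nabla P_K(\tilde w_K)\|+\lambda_Kr$. The root mean square of the right side is at most $5\lambda_K\bar r=5(K+1)\delta$.

The first phase draws at most $\sum_{k<K}(2^{-k/2}M+M/K+1)\le5M$ samples. The SARAH updates use $2412\sum_{s=K}^{S-1}2^{S-s}=4824(2^{S-K}-1)$ samples. Including its mini-batches, the second phase draws at most $5026\cdot2^S+\frac43M\le15M$ samples.
\end{proof}

\subsection{Special Property of Single-Evaluation Methods}

In high dimension, a single-evaluation method cannot separate a gradient from the noise that came with it. Up to a negligible error, it can only form linear combinations of the vectors it has received. We prove this by the random rotation argument used in \cite{ws,cdhs}, rotating the noise together with the function. Let $\Pi$ be the projection of $\R^d$ onto its first $d_0$ coordinates.

\begin{prop}\label{prop:span}
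Suppose that $\nabla f(x;\xi)\in\spn\{x,Y(x;\xi)\}$, where $Y$ is measurable and takes values in the range of $\Pi$. Let $U$ be a uniformly random orthogonal matrix. Run a single-evaluation method on the samples $w\mapsto f(U^Tw;\xi)$, with queries $w_1,\dots,w_n$ and output $w_{n+1}$. Put $x_t=U^Tw_t$ and $Y_t=Y(x_t;\xi_t)$. If $0<\omega\le1$ and $d\ge2n+80(n+1)d_0/\omega^2$, then with probability at least $19/20$,
\[
\operatorname{dist}\big(\Pi x_t,\ \spn\{Y_1,\dots,Y_{t-1}\}\big)\le\omega\|x_t\|,\qquad t=1,\dots,n+1 .
\]
\end{prop}

\begin{proof}
Condition on the samples and on the random seed of the method. Let $V_t=\spn\{x_s,Y_s:s<t\}$, and let $\mathcal F_t$ be generated by $(x_s,Y_s,Ux_s,UY_s)_{s<t}$. The first $t-1$ oracle answers are $\mathcal F_t$-measurable, and hence so is $w_t$.

Given $\mathcal F_t$, the matrix $U$ is uniform among the orthogonal matrices with the known action on $V_t$. This follows by induction. To pass from $\mathcal F_t$ to $\mathcal F_{t+1}$, we first reveal the preimage $x_t$ of a known vector. This determines $Y_t$, whose image we then reveal. Each step conditions the uniform distribution on the action of $U$ on one more vector.

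Decompose $w_t$ along $UV_t$ and its orthogonal complement. Then $x_t\in V_t+\spn\{z_t\}$, where, given $\mathcal F_t$, the vector $z_t$ is either zero or uniform on the unit sphere of $V_t^\perp$. In the second case we take $z_t$ to be the normalized component of $x_t$ in $V_t^\perp$. Thus $V_t=\spn\{z_s,Y_s:s<t\}$, the nonzero $z_t$ are orthonormal, and $\E\|\Pi z_t\|^2\le d_0/(d-2n)$. By Markov's inequality, $\sum_t\|\Pi z_t\|^2\le\omega^2/4$ with probability at least $19/20$.

On this event, write $x_t=y+z$ with $y\in\spn\{Y_s:s<t\}$ and $z\in\spn\{z_s:s\le t\}$. Then $\|\Pi z\|\le\frac\omega2\|z\|$ and $\|x_t\|\ge\|z-\Pi z\|\ge\frac12\|z\|$. Hence $\|\Pi x_t-y\|=\|\Pi z\|\le\omega\|x_t\|$.
\end{proof}

\subsection{Lower Bounds without Reuse}

The hard function is a smoothed weighted $\ell_1$ distance, and each sample puts its noise on a fresh block of coordinates. Noise on fresh coordinates was used by Drori and Shamir \cite{ds} in lower bounds for SGD.

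The idea is as follows. Suppose the output is $\sum_ta_tY_t$. The noise brought in by $Y_t$ can be cancelled only by later gradients, whose coordinates are bounded. The tail sums of $|a_t|$ must fall from about $R/\epsilon$, which is needed to reach the solution, to about $1/L$, where smoothness takes over. Wherever they fall quickly, some noise is left uncancelled.

\subsubsection{The Hard Function}

Fix an integer $n\ge1$ and numbers $\ell,\gamma,\sigma>0$ with
\begin{equation}\label{eq:cond}
\gamma\le\frac{\sigma}{4\sqrt n}\log\frac{\ell R}{6\gamma}.
\end{equation}
Let $B=\lceil10n^2+(42\sigma/\gamma)^2\rceil$ and $d_0=2+B(n+1)$. We label the first $d_0$ coordinates of $\R^d$ by $1$, $2$ and the pairs $(i,j)$ with $1\le i\le B$ and $0\le j\le n$. The pairs with first entry $i$ form \emph{block} $i$. Each of these coordinates $k$ has a slope $\beta_k$:
\[
\beta_1=\gamma,\qquad \beta_2=\frac{\sigma}{4\sqrt n},\qquad \beta_{(i,0)}=\frac\sigma{4n},\qquad \beta_{(i,j)}=\frac\gamma{\sqrt n}\quad(j\ge1).
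\]
With $e_k$ the coordinate vectors, define
\begin{gather*}
x^*=\frac R2(e_1+e_2),\qquad h_i=\frac\sigma2\Big(e_{(i,0)}+\sum_{j=1}^n\frac1j\,e_{(i,j)}\Big),\\
G(x)=\sum_k\varphi_{\beta_k}(x_k-x^*_k),\qquad \varphi_\beta(u)=\int_0^{|u|}\min\{\beta,(\ell s-\beta)_+\}\,ds .
\end{gather*}
The noise vectors $h_i$ are orthogonal and $\|h_i\|\le\sigma$. The function $G$ is convex and $\ell$-smooth, with $G\ge G(x^*)=0$ and $|\partial_kG|\le\beta_k$. We will use three properties of $\varphi_\beta$:
\begin{equation}\label{eq:phi}
\varphi_\beta'(u)=0\ \text{ if }|u|\le\tfrac\beta\ell,\qquad
|\varphi_\beta'(u)|=\beta\ \text{ if }|u|\ge\tfrac{2\beta}\ell,\qquad
\varphi_\beta(u)\ge\beta\big(|u|-\tfrac{2\beta}\ell\big).
\end{equation}
Let $\tau=\min_k\beta_k/\ell$. Given distinct blocks $I_1,\dots,I_n$, call $Y_t$ \emph{admissible} if $Y_t=g\pm h_{I_t}$, where $g$ lies in the range of $\Pi$, vanishes on the blocks $I_t,\dots,I_n$, and satisfies $|g_k|\le\beta_k$ for all $k$. The next lemma is the core of the lower bound.

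\begin{lem}\label{lem:core}
Let $Y_1,\dots,Y_n$ be admissible, and let $\|\Pi x-\sum_ta_tY_t\|\le\tau$ for some real $a_1,\dots,a_n$. Then
\[
\|\nabla G(x)\|\ge\gamma\qquad\text{and}\qquad G(x)\ge\frac{\sigma R}{8\sqrt n}-\frac{3\sigma^2}{8n\ell}.
\]
\end{lem}

\begin{proof}
Put $A_t=3/\ell+\sum_{s\ge t}|a_s|$ for $t=1,\dots,n+1$, and $\Delta_k=|x_k-x^*_k|-2\beta_k/\ell$. By \eqref{eq:phi}, coordinate $k$ contributes at least $\beta_k\Delta_k$ to $G(x)$, and $|\partial_kG(x)|=\beta_k$ whenever $\Delta_k\ge0$.

On block $I_t$, the vectors $Y_s$ with $s<t$ vanish, $Y_t$ equals $\pm h_{I_t}$, and the vectors $Y_s$ with $s>t$ are bounded by the slopes. On coordinates $1$ and $2$, every $Y_s$ is bounded by the slopes. Since $\tau\le\beta_k/\ell$,
\begin{equation}\label{eq:excess}
\Delta_k\ge\frac R2-\beta_kA_1\quad(k=1,2),\qquad
\Delta_k\ge|a_t|\,(h_{I_t})_k-\beta_kA_{t+1}\quad(k\text{ in block }I_t).
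\end{equation}

We first bound the gradient. If $A_1\le R/(2\gamma)$, then $\Delta_1\ge0$ and $|\partial_1G(x)|=\gamma$. Otherwise,
\[
\sum_{t=1}^n\frac{|a_t|}{A_{t+1}}\ge\sum_{t=1}^n\log\frac{A_t}{A_{t+1}}=\log\frac{\ell A_1}{3}\ge\log\frac{\ell R}{6\gamma}.
\]
Put $\nu_t=\sigma\sqrt n\,|a_t|/(2\gamma A_{t+1})$. By \eqref{eq:cond}, $\sum_t\nu_t\ge2n$. By \eqref{eq:excess}, $\Delta_{(I_t,j)}\ge0$ for $1\le j\le\min\{n,\nu_t\}$. There are at least $n$ such pairs $(t,j)$: either some $\nu_t\ge n$, or their number is $\sum_t\lfloor\nu_t\rfloor\ge2n-n$. Each contributes $\gamma^2/n$ to $\|\nabla G(x)\|^2$.

For the value we use coordinate $2$ and the coordinates $(I_t,0)$. Since $A_{t+1}\le A_1$, \eqref{eq:excess} gives
\[
G(x)\ge\frac{\sigma}{4\sqrt n}\Big(\frac R2-\frac{\sigma A_1}{4\sqrt n}\Big)+\frac\sigma{4n}\Big(\frac\sigma2\Big(A_1-\frac3\ell\Big)-\frac{\sigma A_1}4\Big)=\frac{\sigma R}{8\sqrt n}-\frac{3\sigma^2}{8n\ell}.\qedhere
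\]
\end{proof}

The error in Proposition~\ref{prop:span} grows with the norm of the query. We therefore modify $G$ so that it is radial far from the origin.

\begin{lem}\label{lem:cap}
There are a convex $2\ell$-smooth function $H\ge G$ with $H(x^*)=0$, a continuous function $\alpha:\R^d\to[0,1]$, and a number $\rho\ge\tau$ independent of $d$, such that
\begin{enumerate}
\item[(a)] $\nabla H(x)-(1-\alpha(x))\nabla G(x)\in\spn\{x\}$ and $\|\nabla H(x)\|\ge\frac16\|\nabla G(x)\|$ for all $x$;
\item[(b)] if $\|x\|\ge\rho$, then $\alpha(x)=1$, $\|\nabla H(x)\|\ge\gamma$ and $H(x)\ge5\sigma^2/(2\ell)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Gamma=(\sum_k\beta_k^2)^{1/2}\ge\gamma$, so that $\|\nabla G\|\le\Gamma$. The function
\[
Q(x)=\int_0^{\|x\|}\min\{2\Gamma,\ \ell(s-3R)_+\}\,ds
\]
is convex and $\ell$-smooth. Its gradient is a nonnegative multiple of $x$ with norm at most $2\Gamma$, and the norm equals $2\Gamma$ when $Q(x)\ge2\Gamma^2/\ell$. Define
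\[
H(x)=\max_{0\le\alpha\le1}\Big\{(1-\alpha)G(x)+\alpha Q(x)-\frac{9\Gamma^2}{2\ell}\alpha^2\Big\}.
\]
Then $H$ is convex, $H\ge G$ and $H(x^*)=0$. The maximizer is $\alpha=\clip(\ell(Q-G)/(9\Gamma^2))$, and $\nabla H=(1-\alpha)\nabla G+\alpha\nabla Q$. Since $\|\nabla Q-\nabla G\|\le3\Gamma$, the function $\alpha$ is $\ell/(3\Gamma)$-Lipschitz and $\nabla H$ is $2\ell$-Lipschitz. Part (b) holds for large $\rho$, because $G(x)\le\Gamma(\|x\|+R)$ while $Q$ eventually grows at rate $2\Gamma$.

It remains to compare the gradients when $\alpha(x)>0$. In that case $\|x\|>3R$, so $\ip{x/\|x\|}{x-x^*}\ge\|x\|-R\ge\frac12\|x-x^*\|$. Also $\ip{\nabla G(x)}{x-x^*}\ge0$. Taking the inner product of $\nabla H(x)$ with $x-x^*$ gives $\|\nabla H\|\ge\frac\alpha2\|\nabla Q\|$. If $\alpha\ge\frac12$, then $Q\ge2\Gamma^2/\ell$, and $\|\nabla H\|\ge\frac12\Gamma\ge\frac12\|\nabla G\|$. If $\alpha<\frac12$, then $\frac12\|\nabla G\|\le\|\nabla H\|+\alpha\|\nabla Q\|\le3\|\nabla H\|$.
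\end{proof}

\subsubsection{Non-Strongly Convex Case}

\begin{thm}\label{thm:lower}
Let $\Lambda_1=\log(LR/(1512\epsilon))>0$ and let $n\ge1$ be an integer. Suppose that
\[
\text{(i)}\quad n\le\frac{\sigma_*^2\Lambda_1^2}{3136\,\epsilon^2}
\qquad\text{or}\qquad
\text{(ii)}\quad n\le\frac{LR\,\Lambda_1}{24192\,\epsilon}.
\]
Then there is a dimension $d$ with the following property. For every single-evaluation method that draws at most $n$ samples, some problem on $\R^d$ satisfying Assumptions~\ref{a1} and~\ref{a2} has
\[
\mathbb P\big(\|\nabla F(\hat w)\|\ge2\epsilon\big)\ge\tfrac9{10}.
\]
In case (i) the problem has the form $f(w;\xi)=F(w)+\ip\xi w$ with $\|\xi\|\le\sigma_*$. In case (ii) it satisfies $\nabla f(w_*;\xi)=0$ for every $\xi$.
\end{thm}

\begin{proof}
Take $\ell=L/18$ and $\gamma=14\epsilon$, so that $\log(\ell R/(6\gamma))=\Lambda_1$. Take $\sigma=\sigma_*$ in case (i) and $\sigma=\ell R/(24\sqrt n)$ in case (ii). In each case the hypothesis on $n$ is exactly \eqref{eq:cond}. Let $I$ be uniform on $\{1,\dots,B\}$.

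\emph{The samples in case (i).} Let $f(x;\xi)=H(x)+\ip\xi x$, where $\xi=\pm h_I$ with an independent fair sign. Then $F=H$, and both assumptions hold with $w_*=x^*$. Put $Y(x;\xi)=(1-\alpha(x))\nabla G(x)+\xi$.

\emph{The samples in case (ii).} Let $T=\sigma^2/\ell$. Define convex functions $\psi,\chi$ on $\R$ by $\psi(0)=\chi(0)=0$ and
\[
\psi'(u)=\clip(u/T),\qquad \chi'(u)=\clip(2+u/T).
\]
Note that $\chi\ge-\frac32T$, and that $\chi'(u)=1$ for $u\ge-T$. Let $\xi=I$ and
\[
f(x;i)=\psi(E_i(x)),\qquad E_i(x)=H(x)+\chi(\ip{h_i}x).
\]
Each $f(\cdot\,;i)$ is convex and nonnegative, and it vanishes at $x^*$. Hence $\nabla f(x^*;i)=0$.

The function $E_i$ is convex and $3\ell$-smooth, and $E_i\ge-\frac32T$. By Lemma~\ref{lem:std}, $\|\nabla E_i\|^2\le15\ell T$ wherever $E_i\le T$. The map $\nabla f(\cdot\,;i)=\psi'(E_i)\nabla E_i$ is locally Lipschitz, and its derivative has norm at most $15\ell+3\ell=L$ almost everywhere. So both assumptions hold. Put
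\[
Y(x;i)=\begin{cases}(1-\alpha(x))\nabla G(x)+\chi'(\ip{h_i}x)\,h_i,&\|x\|<\rho,\\ h_i,&\|x\|\ge\rho.\end{cases}
\]

\emph{The answers are admissible.} In both cases $\nabla f(x;\xi)\in\spn\{x,Y(x;\xi)\}$ by Lemma~\ref{lem:cap}. We may assume that the method draws exactly $n$ samples. Apply Proposition~\ref{prop:span} with $\omega=\tau/\rho$ and $d$ as required there. The sampled blocks $I_1,\dots,I_n$ are distinct except with probability at most $n^2/(2B)\le1/20$. So with probability at least $9/10$ they are distinct and the conclusion of the proposition holds. We work on this event.

Suppose that $Y_1,\dots,Y_{t-1}$ are admissible. They then vanish on the blocks $I_t,\dots,I_n$. If $\|x_t\|\ge\rho$, then $Y_t=\pm h_{I_t}$, which is admissible. Otherwise the restriction of $x_t$ to these blocks has norm at most $\tau$. By \eqref{eq:phi}, $\nabla G(x_t)$ vanishes on them. In case (ii) we also have $|\ip{h_{I_t}}{x_t}|\le\sigma\tau\le T$, so the factor $\chi'$ equals $1$. Thus $Y_t$ is admissible, and by induction so are $Y_1,\dots,Y_n$.

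\emph{The output.} Let $x=x_{n+1}$. If $\|x\|<\rho$, then Lemma~\ref{lem:core} applies to $x$. Otherwise Lemma~\ref{lem:cap}(b) applies. Either way $\|\nabla H(x)\|\ge\gamma/6\ge2\epsilon$, which settles case (i).

In case (ii) we have $R/\sqrt n=24\sigma/\ell$. The value bound in Lemma~\ref{lem:core} is then at least $3T-\frac38T$, so either way $H(x)\ge\frac52T$. Hence $E_i(x)\ge T$ and $\psi'(E_i(x))=1$ for every $i$. Since the $h_i$ are orthogonal,
\[
\|\nabla F(x)\|=\Big\|\nabla H(x)+\frac1B\sum_{i=1}^B\chi'(\ip{h_i}x)h_i\Big\|\ge\frac\gamma6-\frac\sigma{\sqrt B}\ge\frac\gamma7=2\epsilon .
\]
Rotation preserves gradient norms and both assumptions. The probability bound holds on average over $U$, so it holds for some fixed $U$.
\end{proof}

\subsubsection{Strongly Convex Case}

The variance term of iSARAH in the strongly convex case contains no condition number \cite{isarah}. With restarts, ROOT-SGD reduces this term to $\Ocal(\sigma_*^2/\epsilon^2)$ \cite{root}. The following result shows that such a bound requires reuse.

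\begin{cor}\label{cor:sc}
Let $\kappa=L/\mu\ge10^8$ and $R\ge2\epsilon/\mu$. Suppose that a single-evaluation method achieves \eqref{eq:acc}, in every dimension, on all problems that satisfy Assumptions~\ref{a1} and~\ref{a2} and have $\mu$-strongly convex samples. Then it draws $\Omega(\sigma_*^2\epsilon^{-2}\log^2\kappa)$ samples.
\end{cor}

\begin{proof}
At least one sample is needed, as the two functions $\frac\mu2(w\pm2\epsilon/\mu)^2$ show. Take a problem from Theorem~\ref{thm:lower}(i) with smoothness $L/2$, radius $2\epsilon/\mu$ and accuracy $3\epsilon$, so that $\Lambda_1=\log(\kappa/4536)\ge\frac12\log\kappa$. Running the given method on the samples $f_{\mu,0}$ is a single-evaluation method for $f$.

The minimizer $y$ of $F_{\mu,0}$ has $\|y\|\le2\epsilon/\mu$, and the noise is additive. So $f_{\mu,0}$ satisfies the hypotheses of the corollary. Strong convexity gives $\mu\|w\|\le\|\nabla F_{\mu,0}(w)\|+2\epsilon$, and hence $\|\nabla F(w)\|\le2\|\nabla F_{\mu,0}(w)\|+2\epsilon$. Thus $\|\nabla F(\hat w)\|\ge6\epsilon$ implies $\|\nabla F_{\mu,0}(\hat w)\|\ge2\epsilon$. By Theorem~\ref{thm:lower}, \eqref{eq:acc} fails whenever $n\le\sigma_*^2\Lambda_1^2/(9\cdot3136\,\epsilon^2)$.
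\end{proof}

\subsection{Results with Limited Reuse}

We need one more bound, which is a standard two-point testing argument and holds regardless of reuse.

\begin{lem}\label{lem:test}
If $0<\epsilon\le LR/3$, then $N(\epsilon,q)\ge\max\{\sigma_*^2/(36\epsilon^2),\ LR/(6\epsilon)\}$ for every $q$.
\end{lem}

\begin{proof}
We use two pairs of problems on $\R$. In the first pair, $f(w;\xi)=\frac L2w^2-\xi w$ with $\xi\sim\mathcal N(\pm3\epsilon,\sigma_*^2)$. For $n\le\sigma_*^2/(36\epsilon^2)$ samples, the two laws have Kullback--Leibler divergence at most $\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$.

In the second pair, $f(w;\xi)=\frac L2(w\mp R)^2$ with probability $3\epsilon/(LR)$, and $f(w;\xi)=0$ otherwise. For $n\le LR/(6\epsilon)$ samples, the total variation distance is again at most $\frac12$.

In each pair there is therefore a problem on which $\hat w\,w_*\le0$ with probability at least $\frac14$. On that event $|F'(\hat w)|\ge3\epsilon$, so \eqref{eq:acc} fails.
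\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $L,R>0$, $\sigma_*\ge0$, $0<\epsilon\le LR/3$ and integers $q\ge0$,
\[
c\Big(\frac{\sigma_*^2\Lambda^2}{\epsilon^2}+\frac{LR\Lambda}\epsilon\Big)\le N(\epsilon,q)\le C\Big(\frac{\sigma_*^2\Lambda^2}{\epsilon^2}+\frac{LR\Lambda}\epsilon\Big),
\qquad\Lambda=\log\Big(e+\frac{LR}{(q+1)\epsilon}\Big).
\]
The upper bound is attained by Algorithm~\ref{alg:main}.
\end{thm}

\begin{proof}
Write $X=LR/((q+1)\epsilon)$.

\emph{Upper bound.} Let $j$ be the largest integer with $4824(2^j-1)\le q$. Then $j\ge0$ and $2^j\ge(q+1)/9648$. Choose $S$ so that $\epsilon/(512\Lambda)<\delta\le\epsilon/(256\Lambda)$, and let $K=(S-j)_+$. We have $2^{S-j}\le2^{23}\Lambda X$, so
\[
K+1\le24+\log_2\Lambda+\log_2(e+X)\le27\Lambda .
\]
Thus $5(K+1)\delta\le\epsilon$. By Theorem~\ref{thm:upper}, the algorithm achieves \eqref{eq:acc} and reuses at most $q$ samples. It draws at most $20M$ samples, which is of the stated order.

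\emph{Lower bound.} If $X\le10^{10}$, then $\Lambda\le24$ and Lemma~\ref{lem:test} suffices. Let $X>10^{10}$ and $p=1/(20(q+1))$. We use Theorem~\ref{thm:lower} with smoothness $pL$ and variance $p\sigma_*^2$. For these parameters $\Lambda_1=\log(X/30240)\ge\Lambda/2$. The theorem applies to $n=\lfloor n_*\rfloor$, where
\[
n_*=p\,\max\Big\{\frac{\sigma_*^2\Lambda_1^2}{3136\,\epsilon^2},\ \frac{LR\,\Lambda_1}{24192\,\epsilon}\Big\}\ge1 .
\]

We make the informative samples rare, as in the Bernoulli oracles of \cite{arjevani}. Given a problem $f$ with smoothness $pL$ and variance $p\sigma_*^2$, define
\[
\tilde f(w;\xi,\zeta)=\frac\zeta p\,f(w;\xi),\qquad \zeta\sim\mathrm{Bernoulli}(p)\text{ independent of }\xi .
\]
This problem has the same objective $F$, and it satisfies Assumptions~\ref{a1} and~\ref{a2} with $L$ and $\sigma_*^2$.

Let $\mathcal A$ be an algorithm that draws at most $n/(20p)$ samples and reuses at most $q$. We build from it a single-evaluation method $\mathcal A'$ for $f$. It simulates $\mathcal A$ on $\tilde f$, generating the coins $\zeta_t$ itself. If $\zeta_t=0$, it answers with the zero function. If $\zeta_t=1$ and $\mathcal A$ has chosen a point, it makes one query to $f$ and divides the answer by $p$. It stops and outputs $0$ if a reused sample has $\zeta_t=1$, or if more than $n$ coins equal $1$.

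Reuse is declared before $\zeta_t$ is drawn, so the first stopping event has probability at most $qp\le1/20$. The second has probability at most $1/20$ by Markov's inequality. Apply Theorem~\ref{thm:lower} to $\mathcal A'$, and let $f$ be the resulting problem. On $\tilde f$, the output of $\mathcal A$ satisfies $\|\nabla F(\hat w)\|\ge2\epsilon$ with probability at least $4/5$, so \eqref{eq:acc} fails. Therefore $N(\epsilon,q)>n/(20p)\ge n_*/(40p)$, which is of the stated order.
\end{proof}

\begin{cor}\label{cor:main}
Under Assumptions~\ref{a1} and~\ref{a2} and for $\epsilon\le LR/3$, the total complexity of the best single-evaluation method is
\[
\Theta\Big(\frac{\sigma_*^2}{\epsilon^2}\log^2\frac{LR}\epsilon+\frac{LR}\epsilon\log\frac{LR}\epsilon\Big).
\]
With unlimited reuse it is $\Theta(\sigma_*^2/\epsilon^2+LR/\epsilon)$. This order can be attained with at most $q$ reused samples if and only if $q+1=\Omega(LR/\epsilon)$.
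\end{cor}

\begin{proof}
Take $q=0$ in Theorem~\ref{thm:main} for the first claim. For the others, note that $\Lambda\ge1$, and that $\Lambda=\Ocal(1)$ exactly when $q+1=\Omega(LR/\epsilon)$.
\end{proof}

\section{Conclusion}

We have determined, up to absolute constants, how the sample complexity of making the gradient small depends on the number of reused samples. Reuse is necessary for the optimal rate, even under additive noise and even under interpolation. Two evaluations per sample are as good as full access to it, and SARAH loops of total length $\Theta(LR/\epsilon)$ are what is required.

Two questions remain open. First, our hard problems have high dimension and a noise distribution that the algorithm does not know. We have not determined the complexity for isotropic Gaussian noise or in fixed dimension. Second, for $q>0$ the lower bound uses the fact that reuse is declared before the sample is drawn, as it is in SVRG and SARAH. An algorithm that decides after seeing a first gradient might need fewer reused samples.

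\end{document}
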